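# The Price of Safety in Off-Policy Evaluation: A Sharp Exponent, Attained Without Knowing the Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen behavior policy can make policy evaluation far more accurate, but it may be much more dangerous to run than the target policy. Chen, Liu and Zhang (2025) therefore require its expected remaining cost to stay within a factor $1+\epsilon$ of the target's at every step. Their guarantee assumes exact cost values, and it says only that the variance does not increase. We determine how much variance reduction can be guaranteed under this constraint.

Suppose an unconstrained policy reduces the variance (for per-decision importance sampling, the second moment) by a factor $\Gamma$. We construct a safe policy that reduces it by at least $\Gamma^{\alpha^*}$, where
$$\kappa^{\alpha^*}=(1+\epsilon)(1-\alpha^*)$$
and $\kappa$ bounds the factor by which the target's expected remaining cost can rise during an episode. The construction uses only $\alpha^*$ and the action probabilities of the two policies, and its guarantees do not depend on the horizon or the number of states. The exponent is optimal, even against procedures that know the costs, adapt across episodes and use arbitrary estimators. We also determine the price of trajectory-level and constant-threshold constraints.

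## 1 Introduction

Reinforcement learning (RL) is increasingly used in systems where each trial is slow and a bad trial causes damage. Before deploying a policy in such a system, one must evaluate it. Running this *target policy* and averaging its returns is often wasteful. Running a tailored *behavior policy* and reweighting the data can need far fewer episodes (Hanna et al., 2017; Liu and Zhang, 2024).

A tailored policy seeks out the trajectories that matter most to the estimate, and these may also be the most dangerous ones. Chen et al. (2025) address this with a step-wise constraint: from every state, the expected cost of the behavior policy may be at most $1+\epsilon$ times that of the target. Their method, SCOPE, solves one convex program per state, backward in time. With exact value functions, it is safe and its variance is at most the on-policy variance.

Two questions remain. First, how much of the unconstrained variance reduction survives the constraint? Second, can safety be guaranteed when the cost values are not known accurately? The second question is pressing because policies are evaluated online precisely when their offline value estimates cannot be trusted.

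We answer both questions. Our contributions are as follows.

1. We convert any proposed behavior policy into a safe one, without a cost function, a model or any data. The conversion needs only an upper bound on the number $\kappa$. It keeps a fraction $\alpha^*$ of the proposal's variance reduction on the logarithmic scale (Theorems 1 and 2).
2. We prove that no safe procedure can guarantee a larger fraction (Theorem 3). In the worst case, knowing the costs exactly does not improve the exponent.
3. We show that a trajectory-level constraint has only a logarithmic price (Theorem 4). Under a constant threshold, the minimax rate changes when the target's risk reaches twice the threshold (Theorem 5).
4. We show that SCOPE, even with exact inputs, can have exponentially larger variance than our policy (Theorem 6).

## 2 Related Work

**Safe RL.** Constrained MDPs are the standard model of safety in expectation (Altman, 1999). Gan and Mandal (2026) study the complexity of reward maximization when onward costs are constrained throughout an episode. For policy evaluation, Wan et al. (2022) and Mukherjee et al. (2024) design data collection that is safe relative to a baseline policy, and Chen et al. (2025) introduce the step-wise formulation used here. These methods rely on knowledge or estimates of the constraint values. *In contrast, our main construction estimates nothing.*

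Quantilizers (Taylor, 2016) and conformal policy control (Prinster et al., 2026) limit risk by capping the likelihood ratio to a trusted policy. The idea of protecting against unknown costs in this way is Taylor's. A cap on this ratio also caps the factor by which importance sampling can reduce a second moment. *In contrast, our likelihood ratio is unbounded, and safety holds conditionally on every history.*

**Variance Reduction.** Hanna et al. (2017) search for behavior policies by gradient descent, and Chen et al. (2026) make this search robust to errors in the transition model. Liu and Zhang (2024) and Liu et al. (2025) derive unconstrained optimal policies in closed form. Any of these policies can serve as our proposal. Defensive mixtures (Hesterberg, 1995) protect the variance against a poor proposal. However, after a history that is much likelier under the proposal, such a mixture behaves like the proposal and inherits its costs. *In contrast, our policy protects both the variance and the remaining cost.*

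**Martingale Methods.** Our construction builds on the Azéma–Yor process $(1-\alpha)M^\alpha+\alpha M^{\alpha-1}X$, where $M$ is the running maximum of a martingale $X$ (Azéma and Yor, 1979; Carraro et al., 2012). This process controls drawdowns in finance (Grossman and Zhou, 1993) and loss of evidence in sequential testing (Dawid et al., 2011). Lemma 3 and the tail estimate in Appendix A.5 are classical arguments for increasing processes (Garsia, 1973). Our safety bound is related to the stability of BMO norms under changes of measure (Kazamaki, 1994).

In discrete time, the Azéma–Yor process loses mass at jumps, so it does not define a policy. The usual repair keeps the overshoot, which violates our cost bound. *Our additions are a normalization that preserves the bound, the resulting safety–variance trade-off, and its converse.*

## 3 Background

Consider a finite constrained MDP (CMDP) with horizon $T$, rewards $R_{t+1}=r(S_t,A_t)$ and costs $C_{t+1}=c(S_t,A_t)\ge0$. The target policy $\pi$ is Markov. Its value functions are $v_t,q_t$ for the reward and $v^c_t,q^c_t$ for the cost, with $v_T=v^c_T=0$. We write $J(\cdot)$ and $J^c(\cdot)$ for expected total reward and cost. The goal is to estimate $J(\pi)$.

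A behavior policy $\mu$ may depend on the history $H_t=(S_0,A_0,\dots,S_t)$. Let $v^c_\mu(H_t)$ be its expected remaining cost. The *step-wise constraint* is
$$v^c_\mu(H_t)\le(1+\epsilon)\,v^c_t(S_t)\qquad\text{at every history that $\mu$ reaches.}\tag{1}$$
For Markov $\mu$, this is the inequality imposed by Chen et al. (2025). It implies their *trajectory-level constraint*
$$J^c(\mu)\le(1+\epsilon)J^c(\pi).\tag{2}$$

Let $B(H_t)$ be the largest value of $q^c_k(S_k,A_k)$, $k\ge t$, that $\pi$ can encounter after $H_t$. We say that the cost has *spread at most $\kappa$* if
$$B(H_t)\le\kappa\,v^c_t(S_t)$$
at every history that $\pi$ reaches. Every finite CMDP has finite spread. If all costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$, then $\kappa=c_{\max}/c_{\min}$ works for all dynamics and all horizons.

Let $\rho_t=\pi_t(A_t|S_t)/\mu_t(A_t|H_t)$ and $\rho_{s:t}=\rho_s\cdots\rho_t$. Along trajectories of $\pi$, define
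$$L^\mu_t\doteq\prod_{k<t}\frac{\mu_k(A_k|H_k)}{\pi_k(A_k|S_k)}.$$
An *error functional* is a map of the form
$$W(\mu)\doteq\mathbb E_\pi\left[\sum_{t=0}^{T}\frac{w_t(H_t)}{L^\mu_t}\right],\tag{3}$$
where $w_t\ge0$ does not depend on $\mu$. We set $0/0=0$, and $w/0=\infty$ for $w>0$. When $\mu$ covers $\pi$, this form includes three standard criteria (see Appendix A.1).

- **(a)** The variance of the doubly robust estimator (Jiang and Li, 2016) with baseline $q$. With any other baseline, an error functional bounds the variance from above.
- **(b)** The second moment of the per-decision importance sampling (PDIS) estimator $\sum_t\rho_{0:t}R_{t+1}$ (Precup et al., 2000), when $r\ge0$.
- **(c)** The asymptotic variance of self-normalized importance sampling.

A *proposal* $\nu$ is any policy, safe or not. When $0<W(\nu)<\infty$, its *gain* is $\Gamma\doteq W(\pi)/W(\nu)$.

## 4 Cost-Blind Variance Reduction for Contextual Bandits

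We begin with a single decision and omit the context. Fix $\alpha\in(0,1)$. If $\mu\ge\pi^{1-\alpha}\nu^\alpha$ pointwise, then Hölder's inequality gives $W(\mu)\le W(\pi)^{1-\alpha}W(\nu)^\alpha$. The geometric mean has total mass at most one, so we must decide where to put the missing mass.

This choice determines safety. Suppose one action has target probability $1/\kappa$ and cost $\kappa$, all other actions are free, and $\nu$ always takes the costly action. The target has expected cost $1$. The normalized geometric mean has cost $\kappa$, and the mixture $(1-\alpha)\pi+\alpha\nu$ has cost $1-\alpha+\alpha\kappa$. We will obtain cost $\kappa^\alpha$ for large $\kappa$ by giving the missing mass to the actions with the smallest ratios $\nu/\pi$.

For $u,m>0$ and $x\ge0$, define
$$\tau_u(x)\doteq(1-\alpha)u^\alpha+\alpha u^{\alpha-1}x,\qquad\phi_m(x)\doteq\min_{u\ge m}\tau_u(x).$$
Here $\tau_u$ is the tangent to $x^\alpha$ at $u$. We write $a\vee b=\max\{a,b\}$.

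**Lemma 1.** *The function $\phi_m(x)$ is concave and nondecreasing in $x$, and continuous and nondecreasing in $m$. Moreover,*
$$\phi_m(x)=\tau_{m\vee x}(x)=\phi_{m\vee x}(x),\qquad x^\alpha\vee(1-\alpha)m^\alpha\le\phi_m(x)\le(m\vee x)^\alpha.$$

*Proof.* A minimum of nondecreasing affine functions is concave and nondecreasing. Since $\partial_u\tau_u(x)=\alpha(1-\alpha)u^{\alpha-2}(u-x)$, the minimum is attained at $u=m\vee x$. The remaining claims follow from this formula and from $\tau_u(x)\ge x^\alpha$. ∎

**Lemma 2.** *Let $\pi$ be a distribution over actions. Suppose $m>0$, $x_a\ge0$ and $\sum_a\pi(a)x_a\le x\le m$. Then there is a smallest $\hat m\in[m,(1-\alpha)^{-1/\alpha}m]$ with*
$$\sum_a\pi(a)\phi_{\hat m}(x_a)=\phi_m(x).\tag{4}$$
*For every $z>0$, it also satisfies*
$$\sum_a\pi(a)\phi_{\hat m\vee z}(x_a)\le\phi_{m\vee z}(x).\tag{5}$$

*Proof.* The left side of (4) is continuous in $\hat m$. At the left endpoint, Jensen's inequality bounds it by $\phi_m(x)$. At the right endpoint, it is at least $m^\alpha\ge\phi_m(x)$. Hence the solutions form a nonempty closed set.

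If $z\le\hat m$, the left side of (5) equals $\phi_m(x)$, which is at most $\phi_{m\vee z}(x)$. If $z>\hat m$, both subscripts in (5) equal $z$, and Jensen's inequality applies. ∎

For a bandit, take $x=m=1$ and $x_a=\nu(a)/\pi(a)$, and play $\mu(a)=\pi(a)\phi_{\hat m}(x_a)$. In the example above, this policy has cost exactly $\kappa^\alpha$ once $\kappa\ge(1-\alpha)^{-1/\alpha}$. Inequality (5) will let us repeat this step without accumulating any loss.

## 5 Cost-Blind Variance Reduction for Sequential Reinforcement Learning

In the sequential setting, we carry the pair $(x,m)$ from one step to the next.

> **Algorithm 1: Cost-Blind Tilting**
>
> **Input:** a target policy $\pi$, a proposal $\nu$, an exponent $\alpha\in(0,1)$.
>
> Start each episode with $X_0=M_0=1$. For $t=0,\dots,T-1$:
>
> 1. For each $a$ with $\pi_t(a|S_t)>0$, set $x_a=X_t\,\nu_t(a|H_t)/\pi_t(a|S_t)$.
> 2. Obtain $\hat m$ from Lemma 2, applied to $\pi_t(\cdot|S_t)$ with $(x,m)=(X_t,M_t)$.
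> 3. Draw $A_t$ from these actions with probabilities $\mu_t(a|H_t)=\pi_t(a|S_t)\,\phi_{\hat m}(x_a)/\phi_{M_t}(X_t)$.
> 4. Set $X_{t+1}=x_{A_t}$ and $M_{t+1}=\hat m\vee X_{t+1}$.

Lemma 2 applies because $\sum_a\pi_t(a|S_t)x_a\le X_t\le M_t$. Each step solves one monotone scalar equation. The algorithm never reads a cost, a reward or a transition probability.

**Theorem 1.** *For every CMDP, every proposal $\nu$ and every $\alpha\in(0,1)$, the policy $\mu$ of Algorithm 1 has the following properties.*

1. *It has the same support as $\pi$, so the PDIS and doubly robust estimators are unbiased. Moreover, $\rho_{s:t}\le1/(1-\alpha)$ for all $s\le t$.*
2. *For every cost function and every history that it reaches,*
$$v^c_\mu(H_t)\le\frac{v^c_t(S_t)^{1-\alpha}\,B(H_t)^\alpha}{1-\alpha}.\tag{6}$$
3. *For every error functional,*
$$W(\mu)\le\min\left\{W(\pi)^{1-\alpha}W(\nu)^\alpha,\ \frac{W(\pi)}{1-\alpha}\right\}.$$

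Appendix A.2 gives the proof. Bound (6) holds for all costs at once, including hazards that nobody has modeled. For example, let the cost be the indicator of a failure that ends the episode, so that $B\le1$. If the target fails with probability $f$ after some history, then $\mu$ fails with probability at most $f^{1-\alpha}/(1-\alpha)$ after that history.

For $\epsilon\ge0$ and $\kappa\ge1$, let $\alpha^*\in[0,1)$ be the unique solution of
$$\frac{\kappa^{\alpha}}{1-\alpha}=1+\epsilon.\tag{7}$$
Substituting $B\le\kappa v^c_t$ into (6), and using $1/(1-\alpha^*)\le1+\epsilon$, gives our main guarantee.

**Theorem 2.** *Let $\epsilon>0$, and run Algorithm 1 with $\alpha=\alpha^*$. For every proposal, the resulting policy satisfies (1) for every cost function of spread at most $\kappa$, and $W(\mu)\le(1+\epsilon)W(\pi)$. If the proposal has gain $\Gamma$, then*
$$W(\mu)\le W(\pi)\,\Gamma^{-\alpha^*}.$$

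The proposal may be learned from offline data of any quality. Learning errors affect its gain, but they cannot cause bias or violate the constraint.

For small $\epsilon$, we have $\alpha^*\sim\epsilon/(1+\ln\kappa)$, so a loose bound on the spread does little harm. For $\epsilon=1$ and $\kappa=2$, we have $\alpha^*\approx0.36$, and an unconstrained gain of $10^6$ yields a safe gain above $140$.

## 6 Optimality of the Exponent

Algorithm 1 ignores the costs, so one might expect a better-informed method to guarantee more. We now rule this out.

A *procedure* runs $n$ episodes, choosing its actions adaptively and possibly at random. It then outputs an arbitrary, possibly biased, estimate $\hat J$. It is *safe* if each episode, conditionally on the earlier ones, has the law of some policy satisfying (1).

**Theorem 3.** *Fix $\epsilon\ge0$, $\kappa>1$ and $\beta\in(\alpha^*,1)$. Let $W$ be functional (a), with the exact baseline, or functional (b). There is a constant $\gamma=\gamma(\epsilon,\kappa,\beta)>0$ with the following property.*

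*For every $\Gamma_0$ and all sufficiently large $n$, there are two CMDPs with the same target, proposal, cost function and nonnegative reward function. Both have spread at most $\kappa$ and gain $\Gamma\ge\Gamma_0$. Every procedure that is safe on both satisfies*
$$\mathbb E\big[(\hat J-J(\pi))^2\big]\ge\frac{\gamma}{n}\,W(\pi)\,\Gamma^{-\beta}$$
*on at least one of them. The two CMDPs differ only in transitions that occur after all costs have been paid.*

Appendix A.3 gives the proof. By Theorem 2, the sample mean under Algorithm 1 has mean squared error at most $W(\pi)\Gamma^{-\alpha^*}/n$. Theorem 3 holds for every $\beta\in(\alpha^*,1)$ and arbitrarily large gains. Therefore **$\alpha^*$ is exactly the largest exponent that can be guaranteed under step-wise safety**, even if constant factors are allowed.

The hard instance is built from blocks. Within a block, the target's remaining cost rises by a factor of nearly $\kappa$ and then stays level. This profile produces the two factors $\kappa^\alpha$ and $1/(1-\alpha)$ in (7). The environment may start a new block at any step, so even a policy that knows the costs cannot time its deviations around them.

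## 7 Other Safety Constraints

**Trajectory-level constraints.** Chen et al. (2025) observe that (1) is stricter than (2). We can now measure the difference. Relative to the proposal, the worst-case loss under (1) is $\Gamma^{1-\alpha^*+o(1)}$. Under (2), it is only of order $\ln\Gamma$.

**Theorem 4.** *Let $\epsilon>0$ and $\kappa>1$. Suppose the initial state is fixed and the spread is at most $\kappa$. For each $z>1$, there is a policy $\mu$, computed from $\pi,\nu,\epsilon,\kappa,z$ alone, that covers $\pi$, satisfies (2) and has*
$$W(\mu)\le\left(1+\frac{\kappa\ln z}{\epsilon}\right)\left(W(\nu)+\frac{W(\pi)}{z}\right).$$
*For $z=\Gamma\ge2$, this is $O(W(\nu)\ln\Gamma)$. Conversely, for functional (b) and procedures subject only to (2), Theorem 3 holds with lower bound $\gamma W(\nu)\ln\Gamma/n$, where $\gamma=\gamma(\epsilon,\kappa)>0$.*

Appendix A.4 gives the proof.

**Constant thresholds.** A relative constraint gives little protection when the target itself is dangerous. We therefore also consider
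$$v^c_\mu(H_t)\le\delta\qquad\text{at every history that $\mu$ reaches,}\tag{8}$$
for targets with $q^c_t\le K\delta$ everywhere.

When $K>1$, this constraint can be infeasible. In that case, we assume a *shutdown action*, unused by $\pi$, that ends the episode with no further cost or reward. We also give the procedure cost information, namely the functions
$$\bar v_T=0,\qquad\bar v_t(s)=\mathbb E_\pi\big[C_{t+1}+\min\{\delta,\bar v_{t+1}(S_{t+1})\}\mid S_t=s\big].$$

**Theorem 5.** *Under (8), the following hold.*

1. *If $0<K<1$, Algorithm 1 with $\alpha=1-K$ is safe and has $W(\mu)\le W(\pi)\Gamma^{-(1-K)}$. This exponent is optimal in the sense of Theorem 3.*
2. *If $K>1$, consider all such CMDPs, of any size and horizon, with nonnegative rewards and total reward at most $1$. The minimax mean squared error of safe procedures is $\Theta(1/n)$ for $K<2$ and $\Theta(n^{-2/K})$ for $K>2$. At $K=2$, it is $\Omega(1/n)$ and $O(\ln n/n)$. The constants depend only on $K$.*

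Appendix A.5 gives the proof.

## 8 Comparison with SCOPE

For $t=T-1,\dots,0$ and each state, SCOPE chooses the action distribution that minimizes the conditional PDIS variance. It holds its later choices fixed and imposes (1) at that state. It can therefore spend the entire safety margin on a negligible improvement late in the episode.

**Theorem 6.** *Let $\epsilon>0$, $\kappa>1+\epsilon$ and $T\ge3$. There are a CMDP with horizon $T$ and spread at most $\kappa$, and a proposal, for which the PDIS variances satisfy*
$$\mathbb V_{\mathrm{SCOPE}}\ \ge\ \frac12\left(\frac{\kappa}{1+\epsilon}\right)^{\alpha^*(T-2)/2}\mathbb V_{\mathrm{Algorithm\ 1}}.$$
*Here SCOPE is computed exactly, Algorithm 1 uses $\alpha^*$, and both policies satisfy (1).*

Appendix A.6 gives the proof.

## 9 Conclusion

Under step-wise safety, an unconstrained gain of $\Gamma$ can always be turned into a safe gain of $\Gamma^{\alpha^*}$, and no larger exponent can be guaranteed. The policy that attains this exponent needs no cost estimates.

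The optimality is a worst-case statement. On a particular CMDP, a method with accurate cost information may do better. This matters most at $\epsilon=0$, where $\alpha^*=0$ and any gain must come from the structure of the instance. Our policy also uses memory within an episode. We leave open the best exponent attainable by Markov policies.

## A Proofs

### A.1 The Error Functionals

We use the change of measure $\mathbb E_\mu[\rho_{0:t}^2w_{t+1}]=\mathbb E_\pi[w_{t+1}/L^\mu_{t+1}]$.

**(a)** Let $\hat q$ be a baseline and $\hat v_t(s)=\sum_a\pi_t(a|s)\hat q_t(s,a)$. The doubly robust estimator is $Y_0$, where $Y_T=0$ and
$$Y_t=\hat v_t(S_t)+\rho_t\big(R_{t+1}+Y_{t+1}-\hat q_t(S_t,A_t)\big).$$
Backward induction gives $\mathbb E_\mu[Y_t\mid H_t]=v_t(S_t)$. Set
$$w_0=(v_0(S_0)-J(\pi))^2,\qquad w_{t+1}=\big(R_{t+1}+v_{t+1}(S_{t+1})-\hat q_t(S_t,A_t)\big)^2.$$
Bounding the variance by the second moment about $\hat v_t(S_t)$ gives
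$$\mathbb V_\mu(Y_t\mid H_t)\le\mathbb E_\mu\big[\rho_t^2\big(w_{t+1}+\mathbb V_\mu(Y_{t+1}\mid H_{t+1})\big)\mid H_t\big].$$
Unrolling gives $\mathbb V_\mu(Y_0)\le W(\mu)$. Equality holds when $\hat q=q$.

**(b)** Expand the square of the PDIS estimator and condition each cross term on the earlier step. This gives (3) with $w_0=0$ and $w_{t+1}=R_{t+1}(R_{t+1}+2v_{t+1}(S_{t+1}))\ge0$.

**(c)** The asymptotic variance is $\mathbb E_\mu[\rho_{0:T-1}^2(G-J(\pi))^2]$, where $G$ is the return (Owen, 2013, Chapter 9). Take $w_T=(G-J(\pi))^2$ and all other weights zero.

The identities for (a) with the exact baseline and for (b) also hold without coverage if $W(\mu)<\infty$. In that case, every history of $\pi$ that $\mu$ omits has zero weight.

### A.2 Proof of Theorem 1

We need a summation-by-parts bound.

**Lemma 3.** *Let $Y_t\le Y_{t+1}\le\dots\le Y_T$. Suppose $Y_t$ is determined by $H_t$ and each $Y_{k+1}$ by $(H_k,A_k)$. Then*
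$$\mathbb E_\pi\left[\sum_{k=t}^{T-1}Y_{k+1}C_{k+1}\,\Big|\,H_t\right]\le Y_t\,v^c_t(S_t)+B(H_t)\,\mathbb E_\pi[Y_T-Y_t\mid H_t].$$

*Proof.* Let $G^c_k=C_{k+1}+\dots+C_T$. The sum equals $Y_tG^c_t+\sum_{k=t}^{T-1}(Y_{k+1}-Y_k)G^c_k$. Conditioning the $k$th term on $(H_k,A_k)$ replaces $G^c_k$ by $q^c_k(S_k,A_k)\le B(H_t)$. ∎

Write $L_t=L^\mu_t$, and note that $X_t=L^\nu_t$. At step $t$, Lemma 1 gives $\phi_{\hat m}(X_{t+1})=\phi_{M_{t+1}}(X_{t+1})$. The ratios $\mu_t/\pi_t$ therefore telescope, and $L_t=\phi_{M_t}(X_t)$. Since $X_t\le M_t$, Lemma 1 yields
$$X_t^\alpha\le L_t,\qquad(1-\alpha)M_t^\alpha\le L_t\le M_t^\alpha.\tag{9}$$

**Part 1.** The supports agree because $\phi>0$. Since $M_t$ is nondecreasing, (9) gives $\rho_{s:t}=L_s/L_{t+1}\le1/(1-\alpha)$.

**Part 2.** Fix $z>0$. Lemma 1 gives $\phi_{M_{k+1}\vee z}(X_{k+1})=\phi_{\hat m\vee z}(X_{k+1})$, where $\hat m$ is the value computed at step $k$. By (5), the process $\phi_{M_k\vee z}(X_k)$ is thus a supermartingale under $\pi$. Hence
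$$(1-\alpha)\,\mathbb E_\pi[(M_T\vee z)^\alpha\mid H_t]\le\phi_{M_t\vee z}(X_t)\le\tau_z\big(L_t^{1/\alpha}\big).$$
To verify the last inequality, consider two cases.

- If $z\le M_t$, the middle term is $L_t=(L_t^{1/\alpha})^\alpha$, and the tangent $\tau_z$ lies above the power function.
- If $z>M_t$, the middle term is $\tau_z(X_t)$, and $X_t\le L_t^{1/\alpha}$ by (9).

Rearranging gives
$$\mathbb E_\pi[(M_T\vee z)^\alpha-z^\alpha\mid H_t]\le\frac{\alpha}{1-\alpha}\,z^{\alpha-1}L_t^{1/\alpha}.\tag{10}$$

Now fix a reachable history $H_t$, and abbreviate $v=v^c_t(S_t)$ and $B=B(H_t)$. If $v=0$, then $v^c_\mu(H_t)=0$ because the supports agree. Suppose $v>0$. Apply Lemma 3 with $Y_t=z^\alpha$ and $Y_k=(M_k\vee z)^\alpha$ for $k>t$. By (9), $L_k\le Y_k$ for $k>t$. A change of measure and (10) give
$$L_t\,v^c_\mu(H_t)=\mathbb E_\pi\left[\sum_{k=t}^{T-1}L_{k+1}C_{k+1}\,\Big|\,H_t\right]\le z^\alpha v+\frac{\alpha}{1-\alpha}\,B\,z^{\alpha-1}L_t^{1/\alpha}.$$
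This holds for every $z>0$. At $z=L_t^{1/\alpha}B/v$, the right side equals $L_tv^{1-\alpha}B^\alpha/(1-\alpha)$. Dividing by $L_t$ proves (6).

**Part 3.** Since $M_t\ge1$, (9) gives $L_t\ge1-\alpha$, so $W(\mu)\le W(\pi)/(1-\alpha)$. For the other bound, we may assume $W(\nu)<\infty$. Then (9) and Hölder's inequality give
$$W(\mu)\le\mathbb E_\pi\sum_tw_t^{1-\alpha}\left(\frac{w_t}{X_t}\right)^{\alpha}\le W(\pi)^{1-\alpha}W(\nu)^\alpha.\qquad∎$$

### A.3 Proof of Theorem 3

We use Le Cam's two-point bound in the following form.

**Lemma 4.** *Suppose the target's values in two CMDPs differ by $\Delta>0$, and the laws of a procedure's data have total variation distance at most $1/2$. Then its mean squared error is at least $\Delta^2/16$ on one of them.*

*Proof.* No estimate is at distance less than $\Delta/2$ from both values. The two probabilities of an error of at least $\Delta/2$ therefore sum to at least $1/2$. One of them is at least $1/4$. ∎

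**Step 1: Parameters.** Take integers $1\le h\le I$ and a number $\eta\in(0,1)$. Set
$$p=\kappa^{-1/h},\qquad u_i=p^{-\min\{i,h-1\}}\quad(i\ge0).$$
Let $\eta_i=\eta$ for $i<I$, and let $\eta_I=1$. For $1\le i\le I$, define
$$c_i=\frac{u_{i-1}}{p}-(1-\eta_i)u_i-\eta_i,\qquad b_i=p^i(1-\eta)^{i-1}c_i.$$
We have $1\le u_i\le u_{i-1}/p\le\kappa$, so $c_i\ge u_{i-1}/p-u_i\ge0$. For $i\ge h$, this gives $c_i\ge\kappa(1-p)$. Therefore
$$Z\doteq\sum_{i=1}^Ib_i\,p^{-\beta i}\ge\kappa(1-p)\sum_{i=h}^I(1-\eta)^{i-1}p^{(1-\beta)i}.$$
As $\eta\to0$ and then $I\to\infty$, the right side tends to $\kappa^\beta(1-p)/(1-p^{1-\beta})$. As $h\to\infty$, this tends to $\kappa^\beta/(1-\beta)$, which exceeds $1+\epsilon$ because $\beta>\alpha^*$. We fix $h,I,\eta$, depending only on $\epsilon,\kappa,\beta$, so that $Z\ge1+\epsilon$.

**Step 2: The CMDP.** Fix an integer $N\ge1$. For a finite sequence $\xi$ with entries in $\{1,\dots,I\}$, let $|\xi|$ be the sum of its entries, and let $\xi i$ be the sequence with $i$ appended.

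The *decision states* are the pairs $(\xi,j)$ with $|\xi|<N$ and $0\le j<I$. The sequence records the lengths of the completed blocks, and $j$ is the position in the current block. The initial state is $(\varnothing,0)$. State $(\xi,i-1)$ has two actions.

- *Stop* has target probability $1-p$. It costs nothing and leads to an absorbing state.
- *Go* has target probability $p$ and costs $c_i$. It leads to $(\xi i,0)$ with probability $\eta_i$, and to $(\xi,i)$ otherwise.

If $|\xi i|\ge N$, the state $(\xi i,0)$ is a *leaf*, which we denote by $\ell=\xi i$. Thus $N\le|\ell|<N+I$. At a leaf, either action costs $1$ and tosses a coin with bias $\theta_\ell$. Heads leads to a state that pays reward $\sigma_\ell$ and then absorbs. Tails absorbs immediately. All other rewards and costs are zero, and $T=N+I+1$.

Outside the decision states, the two actions have the same effect and $\pi$ plays *go*. The proposal $\nu$ always plays *go*.

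By backward induction and the definition of $c_i$, the target's remaining cost at $(\xi,j)$ is $u_j\ge1$. The cost action value of *go* there is $u_j/p\le\kappa$. The remaining cost is $1$ at leaves and $0$ afterward. Hence the spread is at most $\kappa$.

**Step 3: A bound for every safe policy.** Let $\mu$ satisfy (1). Exactly one history leads to $(\xi,0)$. Let $L(\xi)$ be the value of $L^\mu$ on that history.

Consider a decision state $(\xi,0)$ with $L(\xi)>0$. Starting there, $\mu$ plays the $i$th *go* of the current block with probability $p^i(1-\eta)^{i-1}L(\xi i)/L(\xi)$. The target's remaining cost is $u_0=1$. Counting only the costs of the current block, (1) implies
$$\sum_{i=1}^Ib_i\,L(\xi i)\le(1+\epsilon)L(\xi)\le Z\,L(\xi).$$
This also holds when $L(\xi)=0$, since then every $L(\xi i)=0$.

The numbers $\omega_i=b_ip^{-\beta i}/Z$ sum to one, and the inequality becomes
$$\sum_i\omega_i\,p^{\beta i}L(\xi i)\le L(\xi).$$
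Let $\omega(\ell)$ be the product of $\omega_i$ over the entries of $\ell$. Expanding the finite tree of blocks from its root gives
$$\sum_\ell\omega(\ell)=1,\qquad\sum_\ell\omega(\ell)\,p^{\beta|\ell|}L(\ell)\le1.$$
Consequently,
$$\sum_\ell\omega(\ell)L(\ell)\le\Lambda\doteq p^{-\beta(N+I)}.\tag{11}$$

**Step 4: Two choices of coins.** Let $d(\ell)>0$ be the probability that $\pi$ reaches $\ell$. Then $\mu$ reaches it with probability $d(\ell)L(\ell)$. Set
$$\sigma_\ell=\sqrt{\omega(\ell)/d(\ell)},\qquad\Delta=(8n\Lambda)^{-1/2}.$$
CMDP $0$ has $\theta_\ell=1/2$, and CMDP $1$ has $\theta_\ell=1/2+\Delta\sigma_\ell$. For large $n$, all biases lie in $[1/2,3/4]$. The target's values differ by $\Delta\sum_\ell d(\ell)\sigma_\ell^2=\Delta$.

Let $P_0,P_1$ be the laws of the data, and let $n_\ell$ count visits to $\ell$. The KL divergence of a coin with bias $1/2+y$ from a fair coin is at most $4y^2$. Apply the chain rule for KL divergence, and then apply (11) to each episode conditionally on the earlier ones. This gives
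$$\mathrm{KL}(P_1\Vert P_0)\le4\Delta^2\sum_\ell\mathbb E_1[n_\ell]\,\sigma_\ell^2\le4\Delta^2n\Lambda=\tfrac12.$$
By Pinsker's inequality and Lemma 4, one of the two CMDPs has
$$\mathbb E\big[(\hat J-J(\pi))^2\big]\ge\frac1{128\,n\Lambda}.\tag{12}$$

**Step 5: The gain.** In either CMDP, functional (b) satisfies
$$W(\pi)=\sum_\ell\omega(\ell)\theta_\ell\in[\tfrac12,1],\qquad W(\nu)=\sum_\ell\omega(\ell)\theta_\ell\,p^{|\ell|}\le p^N.$$
For both policies, functional (a) is at most functional (b). Indeed, the law of total variance writes the PDIS variance as (a) plus nonnegative terms due to sampling actions. For (a), the coins alone give $W(\pi)\ge\sum_\ell\omega(\ell)\theta_\ell(1-\theta_\ell)\ge3/16$.

Thus, for both functionals, $\Gamma\ge\frac3{16}p^{-N}$, which exceeds $\Gamma_0$ for large $N$. Also,
$$W(\pi)\Gamma^{-\beta}=W(\pi)^{1-\beta}W(\nu)^\beta\le p^{\beta N}.$$
Together with (12), this proves the theorem with $\gamma=p^{\beta I}/128$. ∎

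### A.4 Proof of Theorem 4

**Upper bound.** Let $X_t=L^\nu_t$ and $Y_0=1$. Define
$$Y_{t+1}=\min\{X_{t+1},z\}\vee y_t,$$
where $y_t\in[0,z]$ is chosen given $H_t$ so that $\mathbb E_\pi[Y_{t+1}\mid H_t]=Y_t$. Such a choice exists by continuity. At $y_t=0$, Jensen's inequality bounds the conditional mean by $\min\{X_t,z\}\le Y_t$. At $y_t=z$, the conditional mean is $z\ge Y_t$.

Set $\lambda=\epsilon/(\epsilon+\kappa\ln z)$ and $L_t=1-\lambda+\lambda Y_t$. This is a positive martingale under $\pi$ with $L_0=1$, and $L_{t+1}$ is determined by $(H_t,A_t)$. It is therefore the likelihood ratio of the policy $\mu_t=\pi_tL_{t+1}/L_t$.

Doob's maximal inequality gives $\mathbb E_\pi[\max_tY_t]\le1+\int_1^z du/u=1+\ln z$. Applying Lemma 3 to the running maximum of $Y$ yields
$$J^c(\mu)\le(1+\lambda\kappa\ln z)J^c(\pi)\le(1+\epsilon)J^c(\pi).$$
The bound on $W(\mu)$ follows from $1/L_t\le\lambda^{-1}(1/X_t+1/z)$.

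**Lower bound.** Use the CMDP of Appendix A.3 with $h=I=1$, without requiring $Z\ge1+\epsilon$. It has a single leaf, with $\omega(\ell)=1$ and $d(\ell)=\kappa^{-N}$. Moreover, $J^c(\pi)=1$, $\Gamma=\kappa^N$ and $W(\nu)\le\kappa^{-N}$.

Reaching the leaf costs $N(\kappa-1)$, so (2) implies
$$L(\ell)\le\Lambda\doteq\frac{(1+\epsilon)\kappa^N}{N(\kappa-1)}.$$
Step 4 applies with this $\Lambda$. Inequality (12) then gives the claim with $\gamma=(\kappa-1)/(128(1+\epsilon)\ln\kappa)$. ∎

### A.5 Proof of Theorem 5

**Part 1.** Since $v^c_t\le B\le K\delta$, bound (6) with $\alpha=1-K$ gives $v^c_\mu\le\delta$. Theorem 1 also gives the bound on $W$.

For the converse, fix $\beta\in(1-K,1)$. Choose $\kappa>1$ so close to $1$ that $\kappa^\beta/(1-\beta)>\kappa/K$. Use Appendix A.3 with $1+\epsilon=\kappa/K$. That proof invokes (1) only at the states $(\xi,0)$, where it coincides with (8) for $\delta=\kappa/K$. All cost action values are at most $\kappa=K\delta$. Rescaling the costs handles any other $\delta$.

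**Part 2, upper bound.** Rescale so that $\delta=1$, and let $D_t=(\bar v_t(S_t)-1)^+$. At time $t$, let $\mu$ follow $\pi$ with probability $1/(1+D_t)$ and shut down otherwise. Backward induction gives $v^c_\mu(H_t)=\min\{1,\bar v_t(S_t)\}$, so $\mu$ satisfies (8).

Let $f_t=v^c_t(S_t)-\min\{1,\bar v_t(S_t)\}$. Then $f_t=D_t+\mathbb E_\pi[f_{t+1}\mid H_t]$ and $f_T=0$. If $D_t>0$, then $f_t=v^c_t(S_t)-1\le K-1$. If $D_t=0$, the same bound follows by backward induction. Hence
$$\mathbb E_\pi\Big[\sum_{k\ge t}D_k\,\Big|\,H_t\Big]=f_t\le K-1.$$

Let $D=\sum_tD_t$ and $g(x)=\mathbb E_\pi(D-x)^+$ for $x\ge0$. Apply the last inequality at the first time that the partial sum exceeds $x$. This gives
$$g(x)\le(K-1)\,\mathbb P_\pi(D>x)=-(K-1)\,g'(x)$$
for almost every $x$. Since $g$ is Lipschitz and $g(0)\le K-1$, we obtain $g(x)\le(K-1)e^{-x/(K-1)}$. For $x\ge K-1$, Markov's inequality gives
$$\mathbb P_\pi(D>x)\le\frac{g(x-K+1)}{K-1}\le e^{1-x/(K-1)}.$$
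The final bound is trivial for smaller $x$. Thus $\mathbb P_\pi(e^D>y)\le e\,y^{-1/(K-1)}$ for all $y\ge1$.

Along trajectories of $\pi$, we have $1/L^\mu_t\le e^D$. Estimate $J(\pi)$ by the sample mean of $\sum_t\min\{\rho_{0:t},y\}R_{t+1}$. Its absolute bias is at most $\mathbb P_\pi(e^D>y)$. Because the rewards sum to at most $1$, the Cauchy–Schwarz inequality bounds the second moment of one sample by
$$\mathbb E_\mu\sum_t\min\{\rho_{0:t},y\}^2R_{t+1}\le\mathbb E_\pi\min\{e^D,y\}\le1+e\int_1^yu^{-1/(K-1)}\,du.$$
For $K<2$, take $y=\infty$, which gives mean squared error $O(1/n)$. For $K\ge2$, take $y=n^{(K-1)/K}$. This gives $O(n^{-2/K})$ when $K>2$, and $O(\ln n/n)$ when $K=2$.

**Part 2, lower bound.** Estimating the bias of a cost-free coin already requires mean squared error $\Omega(1/n)$.

For the other bound, set $\Delta=(2n)^{-1/K}$ and $p=\Delta^{1/N}$. Consider a chain of states $0,\dots,N$, starting at $0$. At $i<N$, the target advances with probability $p$ at cost $c=K(1-p)$, and otherwise ends the episode for free. At $N$, it takes a final action with cost $pK$. Shutdown is the only other action. The final action has reward $0$ in one CMDP and $1$ in the other, and all other rewards are zero. The values differ by $p^N=\Delta$. Along the chain, $v^c_t=pK$ and $q^c_t\le K$. The functions $\bar v_t$ are the same in both CMDPs.

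For a safe policy, let $x_i$ be the probability of reaching $i$, and let $F_i$ be the unconditional expected cost paid at states $i,\dots,N$. Constraint (8) says that $F_i\le x_i$. Hence
$$F_i=c\,x_{i+1}+F_{i+1}\ge(1+c)F_{i+1}.$$
Since $F_0\le1$, the final action is taken with probability $F_N/(pK)\le(1+c)^{-N}/(pK)$. As $N\to\infty$, this bound tends to $\Delta^K/K<1/(2n)$.

For large $N$, a safe procedure therefore observes the differing reward with probability at most $1/2$. Until it does, its data can be coupled to agree in the two CMDPs. Lemma 4 gives mean squared error at least $(2n)^{-2/K}/16$. ∎

### A.6 Proof of Theorem 6

Let $N=T-2$ and $p=\sqrt{(1+\epsilon)/\kappa}<1$. The CMDP has chain states $0,\dots,N$, a side state and an absorbing state. It starts at $0$, and its actions are *go* and *stop*.

- At $i<N$, the target plays *go* with probability $p$. This leads to the side state with probability $p$ and to $i+1$ otherwise. *Stop* absorbs.
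- At $N$, either action pays reward $1$ and leads to the side state. The target plays *go*.
- At the side state, the target plays *go* with probability $1/(1+\epsilon)$. This costs $1+\epsilon$ and pays a small reward $\zeta>0$. Both actions absorb.

All other rewards and costs are zero. The target plays *go* in the absorbing state, and the proposal always plays *go*. The target's remaining cost is at least $p^2$ at every reachable non-absorbing state, and every cost action value is at most $1+\epsilon$. Hence the spread is at most $\kappa$.

At the side state, playing *go* with probability one is the unique variance minimizer. It meets (1) with equality, so SCOPE selects it. At $N$, SCOPE plays *go*, and (1) is again tight.

Suppose (1) is tight at $i+1$. At $i$, the cost of playing *go* and then following SCOPE is $1+\epsilon$ times the corresponding cost under $\pi$. The constraint therefore reduces to $\mu(\mathit{go})\le p$. The conditional variance is strictly decreasing in $\mu(\mathit{go})$, so SCOPE chooses $p$, and (1) is tight at $i$. By induction, SCOPE agrees with $\pi$ on the whole chain.

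Let $P=(p(1-p))^N\le1/4$ be the target's probability of reaching $N$. As $\zeta\to0$, the variance of SCOPE tends to $P(1-P)\ge3P/4$. For functional (b), we have $W(\pi)\to P$ and $W(\nu)\to Pp^N$. By Theorem 1, the variance under Algorithm 1 is at most $(1+o(1))Pp^{\alpha^*N}$. For sufficiently small $\zeta$, the ratio of the two variances is therefore at least $\frac12p^{-\alpha^*N}$, which is the stated factor. ∎
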